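# Limits of Extended Source Inversion for an Acoustic Transmission Problem with One Echo

Claude

*Autonomous unpublished manuscript*

## Abstract

Extended source inversion recovers the slowness of a homogeneous fluid from one trace without cycle-skipping, however oscillatory the source wavelet (Symes, 2021). I show that this guarantee does not survive one exactly modeled echo of relative amplitude $\rho$, $0<|\rho|<1$. The misfit is measured on the whole time axis, and the penalty does not depend on the trial slowness.

For **every** bounded penalty operator, and data concentrated above frequency $\Omega$, the objective can remain strictly monotone under all noise of relative size $\eta$ only on slowness intervals of length $O(1/(\eta^2|\rho|\Omega))$. The constant depends on the norm of the operator, the geometry and $1-|\rho|$. Hence no such operator tolerates any noise uniformly over wavelets of given duration. The order $1/(|\rho|\Omega)$ is attained for weak echoes and fixed small noise.

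For exact data, short wavelets, and multiplicative weights bounded below at large times, spurious minima can be avoided on slowness ranges of less than an octave, but not on ranges of more than an octave. Finally, every continuous penalty on the deconvolved trace that prefers less delayed pulses, quadratic or not, fails for some wavelet once the relative noise exceeds $\sqrt2|\rho|$.

## Introduction

Wave data are usually fitted by descent methods, which stall when the trial wave speed misplaces arrivals by more than a fraction of a period (Virieux and Operto, 2009). Extended source inversion counters this "cycle-skipping" by letting the source wavelet spread in time and penalizing the spread (Plessix et al., 2000; Luo and Sava, 2011; Warner and Guasch, 2016; Huang et al., 2017).

Symes (2021) proved that the idea works for one trace in an unbounded homogeneous fluid. With exact data, the travel time error at any stationary point is at most the support radius of the wavelet, whatever its frequency content. He proposes to extend the analysis to richer physics by means of pseudodifferential penalty operators, which Stolk and Symes (2003) had found to be essentially necessary for a smooth objective.

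Multiple arrivals are a known difficulty. Symes (2024) shows that cross-talk between arrivals breaks the asymptotic link between two standard extended objectives and travel time misfit. Symes et al. (2024) observe numerically that strong later arrivals cause failure, while weak ones do little harm. Baek et al. (2013) analyze a related failure of correlation focusing. These works treat particular objectives. They leave open whether a better penalty would remove the difficulty, and whether a weak echo is harmless at all frequencies. I know of no earlier lower bound that covers all penalty operators.

This paper takes up both questions for Symes' problem with one plane reflector added. The main lower bound (Theorem 2) holds for every bounded penalty operator that is independent of the trial slowness, even one tailored to the wavelet. It says that the basin of attraction that can be guaranteed under noise shrinks in proportion to the wavelength, as it does for least squares. The proof uses no structure of the operator. It rests on the fact that an echo makes the *amplitude* spectrum of the modeling operator oscillate with slowness.

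The next two sections set up the problem and show that a slowness-dependent penalty solves it, so the data do contain the required information. I then treat exact data and multiplicative weights, for which the threshold is one octave of slowness (Theorem 1). The following section proves the main lower bound and a matching construction (Theorems 2 and 3). The last section treats non-quadratic penalties on the deconvolved trace (Theorem 4).

Throughout, noise is worst-case in $L^2$, as in Symes (2021). Unlike that paper, this one uses the whole time axis in place of a finite recording window. The Appendix identifies the step in the single-arrival gradient calculation that fails, and extends Theorem 2 to finitely many arrivals when the modeling operator is invertible.

## A Transmission Problem with an Echo

Place a point source and a receiver at distance $r$ from each other, in a fluid of slowness $m$, on the same side of a plane reflector. Let $r+\Delta$, $\Delta>0$, be the distance from the receiver to the mirror image of the source. By the method of images, a wavelet $w$ produces the trace
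$$\frac1{4\pi r}\big(w(t-mr)+\rho\,w(t-m(r+\Delta))\big),\qquad \rho=\frac{Rr}{r+\Delta}.$$
The reflection coefficient $R$ is $-1$ for a free surface and $1$ for a rigid wall. A density contrast between fluids of equal slowness gives any value in between. The numbers $r,\Delta,\rho$ are known, and $|\rho|<1$.

Work in real $L^2=L^2(\mathbf R)$, write $S_sw(t)=w(t-s)$, and absorb $1/4\pi r$ into $w$. The modeling operator and its Fourier symbol are
$$F[m]=S_{mr}(1+\rho S_{m\Delta}),\qquad G(m,\omega)=e^{-i\omega mr}(1+\rho e^{-i\omega m\Delta}).\tag{1}$$
Since $1-|\rho|\le|G|\le2$, the operator $F[m]$ is invertible.

Let $M=[m_{\min},m_{\max}]\subset(0,\infty)$ have length $|M|>0$, and let $W_\mu$ consist of the wavelets supported in $[-\mu,\mu]$. A *target* is a pair $(m_*,w_*)$ with $m_*\in M$ and $w_*\ne0$. Its exact data are $d_*=F[m_*]w_*$.

**Definition.** Let $\delta>0$ and $0\le\eta<1$. An objective $J[m;d]$, continuous in $m$, is *$(\delta,\eta)$-reliable* at a target if, whenever
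$$\|d-d_*\|\le\eta\|d_*\|,\tag{2}$$
every local minimizer $m$ of $J[\cdot;d]$ on $M$ satisfies $|m-m_*|\le\delta$.

Non-strict minimizers and minimizers at the ends of $M$ count, since descent can stop at either.

**Proposition 1.** *$J$ is $(\delta,\eta)$-reliable at a target if and only if, for all $d$ satisfying (2), $J[\cdot;d]$ is strictly increasing on $M\cap[m_*+\delta,\infty)$ and strictly decreasing on $M\cap(-\infty,m_*-\delta]$.*

*Proof.* Sufficiency is clear. Conversely, suppose that $m_*+\delta\le m<m'$ and $J[m';d]\le J[m;d]$. The minimum over $[m,m_{\max}]$ is then attained to the right of $m$, at a local minimizer farther than $\delta$ from $m_*$. The other side is symmetric. ∎

## Extended Source Inversion

For a bounded operator $A$ on $L^2$, the reduced objective is
$$J_A[m;d]=\min_w\big(\|F[m]w-d\|^2+\|Aw\|^2\big).\tag{3}$$
The penalty weight is included in $A$. I omit the factor $1/(2\|d\|^2)$ used by Symes, which does not affect minimizers.

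For any bounded symmetric $Z\ge0$,
$$\min_u\big(\|u-d\|^2+\langle u,Zu\rangle\big)=\langle d,Z(1+Z)^{-1}d\rangle.\tag{4}$$
The substitution $u=F[m]w$ therefore gives
$$J_A[m;d]=\langle d,K[m]d\rangle,\quad K=Z(1+Z)^{-1},\quad Z[m]=(AF[m]^{-1})^TAF[m]^{-1}.\tag{5}$$
These operators are uniformly bounded and strongly continuous in $m$, so $J_A$ is jointly continuous. Set $\Lambda=1+\|A\|^2/(1-|\rho|)^2$. Then $\|Z\|\le\Lambda-1$, and
$$\Lambda^{-1}\|AF[m]^{-1}d\|^2\le J_A[m;d]\le\|AF[m]^{-1}d\|^2.\tag{6}$$

As a benchmark, first allow $A$ to depend on $m$. The following choice simply matches energy centroids.

**Proposition 2.** *Suppose that $\rho=0$ or $m_{\min}\Delta>2\mu$. Set*
$$\bar r=r+\frac{\rho^2\Delta}{1+\rho^2},\quad \tau=|M|r+m_{\max}\Delta+\mu,\quad \varphi(t)=\frac{\min(t^2,\tau^2)}{2\tau^2},\quad a^2=\frac{\varphi}{1-\varphi}.$$
*With $A$ replaced by $a(t-m\bar r)F[m]$, the objective (3) is $(\delta,\eta)$-reliable at every target with $w_*\in W_\mu$, where*
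$$\delta=\big(\mu+\eta(2+\eta)\tau\big)/\bar r.$$

*Proof.* By (4), the objective is $\int\varphi(t-m\bar r)\,d(t)^2dt$. Either there is one arrival, or the two arrivals in $d_*$ are disjoint. In both cases the centroid $\bar t$ of $d_*^2$ satisfies $|\bar t-m_*\bar r|\le\mu$.

On the support of $d_*$, $|t-m\bar r|\le\tau$. For $d=d_*$, the $m$-derivative is thus $\bar r\tau^{-2}(m\bar r-\bar t)\|d_*\|^2$. Since $|\varphi'|\le1/\tau$, noise changes it by at most $\bar r\tau^{-1}\eta(2+\eta)\|d_*\|^2$. The derivative therefore has the sign of $m-m_*$ when $|m-m_*|>\delta$. ∎

**Remark.** For $\rho=0$ this penalty equals $\|aw\|^2$ and does not depend on $m$. Without the echo, then, a fixed multiplier achieves any accuracy $\delta>\mu/r$ at a positive noise level, uniformly over $W_\mu$.

I use this as the baseline in place of Theorem 5 of Symes (2021), whose noise bound cannot hold for all weights as stated. Indeed, for $\rho=0$, $A=\alpha\min(|t|,\tau)$ and continuous compactly supported $d$, one has $\alpha(\|d\|^2-J_A[m;d])\to\pi d(mr)^2$ as $\alpha\to\infty$. For large $\alpha$, a weak isolated noise pulse therefore creates its own local minimum.

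From here on, $A$ is independent of $m$.

## Noise-Free Data

In this section $A$ is multiplication by a measurable function $a\ge0$ satisfying
$$\sup a<\infty,\qquad \liminf_{|t|\to\infty}a(t)>0.\tag{7}$$
This includes all the weights admitted by Symes (2021).

Put $p=m\Delta$. Both $a$ and $1+\rho S_p$ act separately on each lattice $t+p\mathbf Z$. On $\ell^2(\mathbf Z)$, define $(\mathsf Gv)_j=v_j+\rho v_{j-1}$. For a bounded sequence $b\ge0$, regarded as a diagonal matrix, set
$$\mathsf Z=\mathsf G^{-T}b\,\mathsf G^{-1},\qquad \mathsf H=\mathsf Z(1+\mathsf Z)^{-1}.$$
The matrix $\mathsf G^{-1}$ is lower triangular, with $(-\rho)^j$ on its $j$th subdiagonal. Hence
$$\mathsf Z_{kk}=\sum_{j\ge0}\rho^{2j}b_{k+j}.\tag{8}$$

Let $h_k(t,p)$ denote $\mathsf H_{0k}$ for the sequence $b_j=a(t+jp)^2$. Then $|h_k|\le1$, and by (5),
$$(S_{-mr}K[m]S_{mr}u)(t)=\sum_kh_k(t,p)\,u(t+kp).$$
Write $x=(m_*-m)r$ and $q=m_*\Delta$, so that $S_{-mr}d_*=S_x(w_*+\rho S_qw_*)$. If $w_*\in W_\mu$ and $p>2\mu$, it follows that
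$$\begin{aligned}J_A[m;d_*]={}&\int\big[h_0(t+x,p)+\rho^2h_0(t+x+q,p)\big]w_*(t)^2\,dt\\&+2\rho\sum_k\int h_k(t+x,p)\,w_*(t)\,w_*(t+kp-q)\,dt.\end{aligned}\tag{9}$$
The second line is the cross-talk. Its $k$th term is active near $m=m_*/k$. No weight satisfying (7) can remove the term $k=2$.

**Proposition 3.** *If $\rho\ne0$ and $b_j>0$ for some $j\ge2$, then $\mathsf H_{02}\ne0$.*

*Proof.* Let $e_2$ be the coordinate vector with index 2. Put $y=\mathsf He_2$ and $v=\mathsf G^{-1}(e_2-y)$. Since $y=\mathsf Z(e_2-y)$,
$$v_j+\rho v_{j-1}=-y_j\quad(j\le1),\qquad y_j+\rho y_{j+1}=b_jv_j\quad(j\in\mathbf Z).\tag{10}$$
Suppose that $y_0=0$. Then
$$0\le\sum_{j<0}b_jv_j^2=\sum_{j<0}v_j(y_j+\rho y_{j+1})=\sum_{j<0}y_j(v_j+\rho v_{j-1})=-\sum_{j<0}y_j^2.$$
So $y_j=0$ for $j\le0$. Since $\mathsf G^{-1}$ is lower triangular, also $v_j=0$ for $j\le0$. Now (10) gives in turn $y_1=0$, $v_1=0$ and $y_2=0$. But (8) shows that $y_2=\mathsf H_{22}\ge\mathsf Z_{22}/(1+\|\mathsf Z\|)>0$. ∎

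**Theorem 1.** *Suppose that $0<|\rho|<1$ and $\mu>0$.*

1. *If $(2m_{\min}-m_{\max})\Delta>2\mu$, there is a weight satisfying (7) for which $J_A$ is $(\delta,0)$-reliable at every target with $w_*\in W_\mu$, where $\delta=\max\{\mu/r,\,2\mu/\Delta\}$.*
2. *Let $2m_{\min}<m_*\le m_{\max}$, and let $a$ be any weight satisfying (7). For every $N$ and every neighborhood of $m_*/2$, there is a smooth nonzero $w_*\in W_\mu$ for which $J_A[\cdot;d_*]$ has at least $N$ local minimizers in that neighborhood.*

*Proof.* 1. The hypothesis gives $p>2\mu$, and $|kp-q|>2\mu$ for all $k\ne1$. When $|m-m_*|>\delta$, the latter also holds for $k=1$, so the second line of (9) vanishes.

With $\tau=|M|r+\mu$, and $L,\alpha>0$ to be chosen, take
$$a^2=\alpha^2\beta,\qquad \beta(t)=\int_0^t\operatorname{sgn}(s)\,e^{-Ls}\,\mathbf 1_{[-\tau,\tau]}(s)\,ds.$$
This weight satisfies (7). Fix $|t|\le\mu$ and put $s=t+x$. For $|m-m_*|>\delta$, the number $s$ has the sign of $m_*-m$, and $|s|\le\tau$. By (8) and the identity $\mathsf H=\mathsf Z-\mathsf Z^2(1+\mathsf Z)^{-1}$, the bracket in (9) equals
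$$\alpha^2\sum_{j\ge0}\rho^{2j}\big[\beta(s+jp)+\rho^2\beta(s+q+jp)\big]\tag{11}$$
plus a remainder.

The function $\beta$ is Lipschitz and is constant on each side of $[-\tau,\tau]$. So only a fixed finite set of the entries $b_j$ can vary with $m$. Consequently $\mathsf Z$ has norm $O(\alpha^2)$ and Lipschitz constant $O(\alpha^2)$ in $m$. The remainder has Lipschitz constant $O(\alpha^4)$, uniformly in $t$ and $m_*$.

The term $\beta(s)$ in (11) has $m$-derivative $r\operatorname{sgn}(m-m_*)e^{-Ls}$. Every other argument of $\beta$ is at least $s+m_{\min}\Delta$. The derivatives of the other terms therefore total at most
$$2e^{-Ls}e^{-Lm_{\min}\Delta}\sum_{j\ge0}\rho^{2j}(r+j\Delta)$$
in absolute value. Choose $L$ so that this is at most $re^{-Ls}/2$. Then choose $\alpha$ so that the remainder has Lipschitz constant below $\alpha^2re^{-L\tau}/4$.

The derivative of the bracket now has the sign of $m-m_*$ almost everywhere, and is bounded away from zero. Integrate against $w_*^2$ and apply Proposition 1.

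2. Put $m_0=m_*/2$, which is interior to $M$, and let $p_0=q/2$ and $x_0=m_0r$. By Proposition 3, $h_2(\cdot,p_0)$ vanishes nowhere. Hence there is a smooth $\chi$, supported in $|t|\le\min(\mu,p_0/4)$, such that
$$\kappa=\int h_2(t+x_0,p_0)\,\chi(t)^2dt\ne0.$$
Otherwise, polarization would force $h_2$ to vanish almost everywhere on an interval.

Take $w_*=\sqrt2\,\chi(t)\cos\omega t$ and $m=m_0+\theta/(2\omega\Delta)$, with $\theta$ fixed. For large $\omega$, formula (9) applies with the support radius of $\chi$, and only $k=2$ contributes to the sum. Moreover $2p-q=\theta/\omega$, so
$$w_*(t)w_*(t+2p-q)=\chi(t)\chi(t+\theta/\omega)\big(\cos\theta+\cos(2\omega t+\theta)\big).$$

The coefficients $h_k$ in (9) converge in $L^1_{\rm loc}$ as $m\to m_0$. Indeed, translation is continuous in $L^1_{\rm loc}$, so every sequence $m\to m_0$ has a subsequence along which all the entries $b_j$ converge for almost every $t$. Bounded entrywise convergence of $b$ implies strong convergence of $\mathsf H$, and dominated convergence applies.

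The Riemann–Lebesgue lemma now gives
$$J_A\big[m_0+\theta/(2\omega\Delta);d_*\big]\longrightarrow c_0+2\rho\kappa\cos\theta\qquad(\omega\to\infty),$$
with $c_0$ independent of $\theta$. For large $\omega$, the values at $\theta=0,\pi,\dots,(2N+1)\pi$ are alternately high and low. A local minimizer lies between each two consecutive high values. ∎

**Remark.** As $\mu\to0$, the threshold is exactly $m_{\max}/m_{\min}=2$, for every nonzero echo strength. The range that Symes (2021) suggests for crustal rock has ratio $4.8$.

## Noisy Data

Now let $A$ be any bounded operator. For a measurable set of frequencies $E=-E$, let $P_E$ be the orthogonal projection onto functions with spectrum in $E$. Write $P_\Omega$ when $E=\{|\omega|\ge\Omega\}$. Define
$$k_E(m)=\sup\{J_A[m;d]:\ d=P_Ed,\ \|d\|\le1\}.$$
The next result says that $k_E$ must fall when the modeling operator gains amplitude on $E$, however $A$ mixes frequencies. It is essential that $E$ be a full superlevel set of the gain.

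**Proposition 4.** *Let $m,m'\in M$, $\gamma>1$, and*
$$E=\{\omega:\ |G(m',\omega)|^2\ge\gamma|G(m,\omega)|^2\}.$$
*Then*
$$k_E(m)-k_E(m')\ge\frac{\gamma-1}{4\Lambda^2}\,\|AP_E\|^2.\tag{12}$$

*Proof.* Let $V$ be the range of $P_E$, which may be assumed nonzero. Put $Z=Z[m]$ and $T=\gamma^{-1/2}F[m']F[m]^{-1}$. The symbol of $T$ has modulus at least 1 on $E$ and less than 1 off $E$. Thus $T^{-1}$ is a contraction on $V$, and $T$ is a contraction on $V^\perp$.

Define a bounded symmetric operator $Y\ge0$ on $V$ by
$$\langle v,Yv\rangle=\min_{z\in V^\perp}\Big(\|z\|^2+\gamma^{-1}\langle v+z,Z(v+z)\rangle\Big),$$
and let $y=\|Y\|$.

Take $d\in V$ with $\|d\|\le1$. In the definition of $J_A[m';d]$, substitute $w=\gamma^{-1/2}F[m]^{-1}(v+z)$ with $v\in V$ and $z\in V^\perp$. This gives
$$\begin{aligned}J_A[m';d]&=\min_{v,z}\Big(\|Tv-d\|^2+\|Tz\|^2+\gamma^{-1}\langle v+z,Z(v+z)\rangle\Big)\\&\le\min_v\big(\|Tv-d\|^2+\langle v,Yv\rangle\big).\end{aligned}$$
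The choice $v=T^{-1}d/(1+y)$ shows that
$$k_E(m')\le\frac{y^2}{(1+y)^2}+\frac{y}{(1+y)^2}=\frac y{1+y}=\|Y(1+Y)^{-1}\|.$$

On the other hand, two applications of (4) give, for $d\in V$,
$$\langle d,Y(1+Y)^{-1}d\rangle=\min_{u\in L^2}\big(\|u-d\|^2+\gamma^{-1}\langle u,Zu\rangle\big)=\langle d,Z(\gamma+Z)^{-1}d\rangle.$$
The spectrum of $Z$ lies in $[0,\Lambda-1]$, and on that interval
$$\frac s{\gamma+s}\le\frac{\Lambda}{\Lambda+\gamma-1}\cdot\frac s{1+s}.$$
Hence $k_E(m')\le\Lambda k_E(m)/(\Lambda+\gamma-1)$, that is,
$$k_E(m)-k_E(m')\ge\frac{\gamma-1}\Lambda\,k_E(m').$$

Finally, $F[m']$ commutes with $P_E$ and has norm at most 2. So (6) gives $k_E(m')\ge\|AP_E\|^2/(4\Lambda)$. ∎

**Proposition 5.** *Let $\rho\ne0$, let $I\subset M$ be a closed interval, and let $d_0\in L^2$ and $\epsilon>0$. Suppose that $J_A[\cdot;d]$ is nondecreasing on $I$ for all $d$ with $\|d-d_0\|\le\epsilon$, or nonincreasing for all such $d$. Then for every $\Omega>0$,*
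$$\left\lfloor\frac{|I|\Omega\Delta}{4\pi}\right\rfloor\|AP_\Omega\|^2\le\frac{2592\,\Lambda^2}{|\rho|\epsilon^2}\,\max_{m\in I}J_A[m;d_0].\tag{13}$$

*Proof.* Consider the nondecreasing case. The other case follows by reversing the order of $I$ throughout.

Write $j(m)=J_A[m;d_0]$. Let $m\le m'$ lie in $I$, and let $\|n\|\le1$. Add the monotonicity inequalities for $d_0+\epsilon n$ and $d_0-\epsilon n$. Since $J_A$ is a quadratic form in the data, the cross terms cancel, leaving
$$J_A[m;n]\le J_A[m';n]+\epsilon^{-2}\big(j(m')-j(m)\big).$$
Let $E(m,m')$ be the set in Proposition 4 with $\gamma=1+2|\rho|$. Take the supremum over $n$ with spectrum in this set and use (12):
$$\|AP_{E(m,m')}\|^2\le\frac{2\Lambda^2}{|\rho|\epsilon^2}\big(j(m')-j(m)\big).\tag{14}$$

Next, average over pairs $(m,m')$. Let $h=2\pi/(\Omega\Delta)$, suppose that $[s,s+2h]\subset I$, and set
$$\sigma(\omega)=\frac1{h^2}\int_s^{s+h}\!\!\int_{s+h}^{s+2h}\mathbf 1_{E(m,m')}(\omega)\,dm'\,dm.$$
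From (1), $|G(m,\omega)|^2=1+\rho^2+2\rho\cos(\omega m\Delta)$. If $|\omega|\ge\Omega$, full periods of this function cover at least half of any interval of length $h$. Therefore:

- $|G(m,\omega)|^2\le1+\rho^2-|\rho|$ on at least one sixth of $[s,s+h]$;
- $|G(m',\omega)|^2\ge1+\rho^2+|\rho|$ on at least one sixth of $[s+h,s+2h]$.

The ratio of these two levels is at least $1+2|\rho|$. Thus $\sigma(\omega)\ge1/36$ for $|\omega|\ge\Omega$.

Let $\Sigma$ be the convolution operator with symbol $\sigma$. By Fubini's theorem, $A\Sigma$ is the weak average of the operators $AP_{E(m,m')}$. Also, $P_\Omega$ is the product of $\Sigma$ and a convolution operator of norm at most 36. So (14) yields
$$\|AP_\Omega\|^2\le36^2\,\frac{2\Lambda^2}{|\rho|\epsilon^2}\big(j(s+2h)-j(s)\big).$$
Sum over $\lfloor|I|/2h\rfloor$ adjacent intervals of length $2h$, and use $j\ge0$. ∎

**Theorem 2.** *Suppose that*

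1. *$0<|\rho|<1$, $0<\eta<1$ and $\Omega>0$;*
2. *$A$ is any bounded operator, and $\Lambda=1+\|A\|^2/(1-|\rho|)^2$;*
3. *the exact data of the target satisfy $\|d_*-P_\Omega d_*\|\le\frac\eta2\|d_*\|$.*

*If $J_A[\cdot;d]$ is strictly increasing on a closed interval $I\subset M$ for all $d$ satisfying (2), or strictly decreasing for all such $d$, then*
$$|I|\le\frac{C\Lambda^2}{(1-|\rho|)^2}\cdot\frac1{\eta^2|\rho|\,\Omega\Delta},\tag{15}$$
*where $C$ is an absolute constant. In particular, if $J_A$ is $(\delta,\eta)$-reliable at this target, then $|M|/2-\delta$ is at most the right-hand side of (15).*

*Proof.* Assume that $|I|>0$. Apply Proposition 5 with $d_0=P_\Omega d_*$ and $\epsilon=\eta\|d_*\|/2$. By hypothesis 3, this ball lies inside the ball (2). Since $F[m]^{-1}$ commutes with $P_\Omega$, inequality (6) gives
$$J_A[m;d_0]\le\|AP_\Omega\|^2\|d_*\|^2/(1-|\rho|)^2.$$
The left side is strictly monotone on $I$, so $AP_\Omega\ne0$. Cancelling its norm in (13) leaves
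$$\left\lfloor\frac{|I|\Omega\Delta}{4\pi}\right\rfloor\le\frac{10368\,\Lambda^2}{\eta^2|\rho|(1-|\rho|)^2}.$$
The right side exceeds 1, so (15) follows. The last assertion follows from Proposition 1, because one end of $M$ is at least $|M|/2$ from $m_*$. ∎

**Corollary 1.** *Let $0<|\rho|<1$, $\mu>0$, $0<\eta<1$, $\delta<|M|/2$ and $m_*\in M$. For every bounded $A$, there is a smooth nonzero $w_*\in W_\mu$ such that $J_A$ is not $(\delta,\eta)$-reliable at $(m_*,w_*)$.*

*Proof.* Choose $\Omega$ so large that the right side of (15) is below $|M|/2-\delta$. Take $w_*=\chi(t)\cos\omega t$, with $\chi\in W_\mu$ smooth and nonzero. Hypothesis 3 holds for large $\omega$. ∎

If the penalty does not fade at high frequency, the failure is generic, and the spurious minimizers occur throughout the search interval.

**Corollary 2.** *Let $0<|\rho|<1$, and suppose that $\inf_\Omega\|AP_\Omega\|>0$, as holds for every nonzero multiplier. Then for all $d$ in a dense $G_\delta$ subset of $L^2$, $J_A[\cdot;d]$ is monotone on no interval, and its local minimizers are dense in $M$.*

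*Proof.* For a multiplier, testing on $\chi\cos\omega t$ with $\omega\to\infty$ gives $\|AP_\Omega\|\ge\|a\chi\|/\|\chi\|$ for every test function $\chi\neq0$. So the hypothesis holds.

Fix a nondegenerate interval $I\subset M$ with rational ends. The set of $d$ for which $J_A[\cdot;d]$ is nondecreasing on $I$ is closed. Letting $\Omega\to\infty$ in (13) shows that it contains no ball. The same holds for "nonincreasing". Baire's theorem gives the first conclusion.

A continuous function with no local minimizer inside a closed interval is monotone on each side of a point where it attains its maximum on that interval. This gives the second conclusion. ∎

The dependence on $|\rho|\Omega\Delta$ in Theorem 2 is attained by placing a low-pass filter inside the penalty.

**Theorem 3.** *There is an absolute constant $c\in(0,1/2]$ with the following property. Let $\mu,\Omega>0$, and suppose that*
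$$|\rho|\le c,\qquad |\rho|\,\Omega\Delta|M|\le c.$$
*Then there is an operator $A$ with $\|A\|\le1$ such that $J_A$ is $(2\mu/r,\,c)$-reliable at every target with $w_*\in W_\mu\cap H^1(\mathbf R)$ and $\|w_*'\|\le\Omega\|w_*\|$.*

*Proof.* There is nothing to prove unless $|M|r>2\mu$ and such wavelets exist. In that case Wirtinger's inequality gives $\Omega\ge\pi/(2\mu)$. Normalize $\|w_*\|=1$.

Let $\Pi$ be the moving average over $[-1/\Omega,1/\Omega]$. Its symbol is bounded by $\min(1,\Omega/|\omega|)$, and $\Pi w_*\in W_{2\mu}$. Moreover,
$$\|w_*-\Pi w_*\|\le\|w_*'\|/(2\Omega)\le1/2,$$
so $\|\Pi w_*\|\ge1/2$.

Put $\beta(t)=\min(|t|,2|M|r)$ and $A=\alpha\sqrt\beta\,\Pi$. Then
$$Z[m]=\alpha^2B_m^T\,\beta(\cdot-mr)\,B_m,\qquad B_m=\Pi(1+\rho S_{m\Delta})^{-1}.$$
By dominated convergence, each factor is strongly differentiable in $m$. The symbol of $B_m$ gives $\|B_m\|\le2$ and $\|\partial_mB_m\|\le4|\rho|\Omega\Delta$.

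Let $d$ satisfy (2) with $\eta=c$. Then $B_md=S_{m_*r}\Pi w_*+O(c)$ in $L^2$, with an absolute implied constant. Differentiation gives
$$\alpha^{-2}\langle d,Z'[m]d\rangle=-r\int\beta'(t-mr)(B_md)^2dt+2\big\langle\partial_mB_md,\ \beta(\cdot-mr)B_md\big\rangle.$$

Suppose that $|m-m_*|r>2\mu$. On the support of $S_{m_*r}\Pi w_*$, one has $-\beta'(t-mr)=\operatorname{sgn}(m-m_*)$. The first term is therefore $r\operatorname{sgn}(m-m_*)\|\Pi w_*\|^2+O(cr)$. The second is $O(|\rho|\Omega\Delta|M|r)=O(cr)$. For a small enough absolute $c$,
$$\operatorname{sgn}(m-m_*)\langle d,Z'[m]d\rangle\ge\alpha^2r/8.$$

Finally, $K'=(1+Z)^{-1}Z'(1+Z)^{-1}=Z'+O(\alpha^4)$ in norm, uniformly in $m$. Choose $\alpha$ small and apply Proposition 1. ∎

**Remark.** Theorems 2 and 3 give a threshold of sharp order. Fix a smooth nonzero $w_1$ supported in $[-1,1]$, and let $w_*(t)=w_1(t/\mu)$. Take $\eta=c$, $0<|\rho|\le c$ and $8\mu\le|M|r$. The frequency hypothesis of each theorem then holds with $\Omega$ equal to a suitable constant times $1/\mu$. Consequently a $(2\mu/r,c)$-reliable penalty of norm at most 1 exists when
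$$|\rho|\,\Delta|M|/\mu$$
is below one constant, and does not exist when it is above another. Both constants depend only on $w_1$.

## Non-Quadratic Penalties

By (6), $\alpha^{-2}J_{\alpha A}[m;d]\to\|AF[m]^{-1}d\|^2$ as $\alpha\to0$. The limit is a function of the deconvolved trace alone. Non-quadratic functions of such traces have also been proposed, including a normalized second moment (Warner and Guasch, 2016) and a transport distance (Sun and Alkhalifah, 2019). Accordingly, consider
$$J_\Phi[m;d]=\Phi(F[m]^{-1}d),$$
where $\Phi:L^2\setminus\{0\}\to\mathbf R$ is any continuous function.

Raising the trial slowness from $m$ to $m'$ applies $F[m']^{-1}F[m]$ to the deconvolved trace. Without an echo, this moves the trace earlier. With an echo, a succession of such steps can move a wave packet *later*. The construction combines two standard devices: the density argument behind superoscillation (Berry, 1994), and approximation of a sum of flows by rapid switching.

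**Proposition 6.** *Let $0<|\rho|<1$, let $I\subset M$ be a nondegenerate interval, and let $X,\Xi,\epsilon>0$. For every sufficiently large $\omega_0$, there are finitely many pairs $m_j\le m_j'$ in $I$, $1\le j\le N$, such that*
$$\left|\prod_{j=1}^n\frac{G(m_j,\omega_0+\xi)}{G(m_j',\omega_0+\xi)}-e^{i\phi_n-i\xi y_n}\right|\le\epsilon\qquad(|\xi|\le\Xi,\ \ 0\le n\le N),$$
*where $\phi_n\in\mathbf R$, $y_n\in[0,X]$, $y_0=0$ and $y_N=X$.*

*Proof.* Write $G=e^{-\ell}$, where $\ell(m,\omega)=i\omega mr-\log(1+\rho e^{-i\omega m\Delta})$. Fix $\epsilon_1>0$.

Consider the functions $\xi\mapsto\int\zeta(m)e^{-i\xi m\Delta}dm$, with $\zeta$ complex, smooth and compactly supported inside $I$. They are dense in $C[-\Xi,\Xi]$. Indeed, a measure annihilating them has an entire Fourier transform that vanishes on an interval, so the measure is zero. Choose $\zeta$ with
$$\Big|\int\zeta(m)e^{-i\xi m\Delta}dm+2i\xi\Big|\le\epsilon_1\qquad(|\xi|\le\Xi).$$

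Choose a smooth $\psi\ge0$, compactly supported inside $I$ and positive on the support of $\zeta$, with $\int\psi=1/r$. For large $\omega_0$, the function
$$\nu(m)=\psi(m)+\frac2{\rho\,\omega_0\Delta}\operatorname{Im}\big(\zeta(m)e^{i\omega_0m\Delta}\big)$$
is nonnegative. It satisfies $\int\nu=1/r+o(1/\omega_0)$ and
$$\nu'=\psi'+\rho^{-1}\big(\zeta e^{i\omega_0m\Delta}+\bar\zeta e^{-i\omega_0m\Delta}\big)+O(1/\omega_0).$$

Integration by parts gives
$$\begin{aligned}L(\xi)&:=\int\nu(m)\,\partial_m\ell(m,\omega_0+\xi)\,dm\\&=i(\omega_0+\xi)\,r\int\nu+\int\nu'(m)\log\big(1+\rho e^{-i(\omega_0+\xi)m\Delta}\big)\,dm.\end{aligned}$$
Expand the logarithm in its absolutely convergent power series. The only non-oscillatory product pairs the first term of the series with $\rho^{-1}\zeta e^{i\omega_0m\Delta}$, and it contributes $\int\zeta e^{-i\xi m\Delta}dm$. The remaining terms total $O(1/\omega_0)$, uniformly for $|\xi|\le\Xi$, by another integration by parts. So for large $\omega_0$,
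$$|L(\xi)-(i\omega_0-i\xi)|\le2\epsilon_1\qquad(|\xi|\le\Xi).$$

Fix such an $\omega_0$. Approximate $L$ uniformly within $\epsilon_1$ by a Riemann sum
$$\tilde L(\xi)=\sum_kc_k\,\partial_m\ell(s_k,\omega_0+\xi),$$
with $c_k\ge0$ and $s_k$ interior to $I$. For a large integer $n_0$, list the pairs $(s_k,\ s_k+Xc_k/n_0)$, and repeat the list $n_0$ times.

Each quotient of symbols has logarithm $(Xc_k/n_0)\,\partial_m\ell(s_k,\omega_0+\xi)+O(n_0^{-2})$. After $l$ complete lists, and possibly part of the next, the logarithms add up to $y\tilde L+O(1/n_0)$, where $y=lX/n_0$. This is within $3X\epsilon_1+O(1/n_0)$ of $i\omega_0y-i\xi y$. The conclusion follows when $\epsilon_1$ is small and $n_0$ is large. ∎

For $0<\epsilon<1$, define the approximate unit pulses at time $x$ by
$$U(x,\epsilon)=\{v:\ \|v-S_xw\|\le\epsilon\text{ for some }w\in W_{\epsilon\mu}\text{ with }\|w\|=1\}.$$

**Theorem 4.** *Suppose that*

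1. *$0<|\rho|<1$, $\mu>0$, and $\sqrt2|\rho|/\sqrt{1+\rho^2}<\eta<1$;*
2. *$\Phi$ is continuous on $L^2\setminus\{0\}$;*
3. *there are $\delta r<x_0<x_1<|M|r$ and $\epsilon\in(0,1)$ such that $\Phi(v)<\Phi(v')$ for all $v\in U(x_0,\epsilon)$ and $v'\in U(x_1,\epsilon)$.*

*Then $J_\Phi$ fails to be $(\delta,\eta)$-reliable at some target with $w_*\in W_\mu$.*

*Proof.* Suppose that $J_\Phi$ is reliable at all such targets. Hypothesis 3 persists when $\epsilon$ is reduced, so assume that
$$2\epsilon\mu<\Delta\min(m_{\min},\,x_0/r),\qquad \sqrt2|\rho|+2\epsilon\le\eta\sqrt{1+\rho^2}.$$
Let $I=[m_{\min},m_{\min}+h]$, where $h=\min(|M|-x_1/r,\ x_0/r-\delta)>0$.

Take $x\in[x_0,x_1]$, a pulse $v\in U(x,\epsilon)$ with associated wavelet $w$, and $m\le m'$ in $I$. Put $m_*=m+x/r$. Then $m_*\in M$ and $m'\le m_*-\delta$. For $d_*=F[m_*]w$,
$$F[m]S_xw-d_*=\rho\,S_{m_*r}(S_{m\Delta}-S_{m_*\Delta})w.$$
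By disjointness of supports, this difference has norm $\sqrt2|\rho|$, and $\|d_*\|=\sqrt{1+\rho^2}$. Hence $d=F[m]v$ satisfies (2) for the target $(m_*,w)$. Proposition 1 gives
$$\Phi\big(F[m']^{-1}F[m]v\big)\le\Phi(v).\tag{16}$$

Now choose a smooth $\chi\in W_{\epsilon\mu}$ of norm 1. Choose $\Xi$ so that the part $\chi_\Xi$ of $\chi$ with spectrum in $[-\Xi,\Xi]$ is within $\epsilon/6$ of $\chi$. Apply Proposition 6 with $X=x_1-x_0$ and tolerance $\epsilon/6$, and set
$$v_0=\sqrt2\operatorname{Re}\big(e^{i\omega_0t}S_{x_0}\chi_\Xi\big),\qquad v_n=F[m_n']^{-1}F[m_n]\,v_{n-1}.$$
The operators are real, so Plancherel's theorem shows that $v_n$ is within $\sqrt2\epsilon/3<\epsilon/2$ of
$$\sqrt2\,\chi(t-x_0-y_n)\cos(\omega_0t+\phi_n).$$
The norm of this function tends to 1 as $\omega_0\to\infty$, uniformly in $y_n$ and $\phi_n$. Thus, for large $\omega_0$, $v_n\in U(x_0+y_n,\epsilon)$ for every $n$.

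Repeated use of (16) gives $\Phi(v_N)\le\Phi(v_0)$. Since $v_0\in U(x_0,\epsilon)$ and $v_N\in U(x_1,\epsilon)$, this contradicts hypothesis 3. ∎

**Remark.** Hypothesis 3 asks only that the penalty prefer the less delayed of two narrow pulses, stably under small perturbations. It holds for any weakly continuous function of the probability measure $v^2dt/\|v\|^2$ that is larger at the point mass at $x_1$ than at the point mass at $x_0$. Truncated second moments are examples, as are transport distances to the point mass at $0$ with truncated power costs.

**Remark.** For $\rho=0$ and $\mu/r<\delta<|M|$, the function $\Phi(v)=\int\varphi v^2$ from Proposition 2 satisfies hypotheses 2 and 3 and tolerates a positive noise level. The best noise tolerance in this class is therefore positive at $\rho=0$, yet tends to zero as $\rho\to0$ through nonzero values.

**Remark.** Several questions remain open. I have not optimized the constant in (15), and I do not claim that its powers of $\eta$ and $\Lambda$ are sharp. Theorem 1, part 2, and Theorem 4 give no bound on the frequency at which failure begins. I also do not know whether some operator outside the class (7) can pass the octave threshold for exact data.

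## Appendix: Abstract Structure of the Obstruction

The appendix of Symes (2021) factors $\partial_mF=FQ$, with $Q$ skew-adjoint and of order one. Skew-adjointness turns the gradient into a commutator of $Q$ with $A^TA$, which is bounded when the penalty is pseudodifferential of order zero.

The factorization still holds for (1), with $Q$ having symbol $\partial_m\log G$. However, the symmetric part of $Q$ now has symbol
$$\partial_m\log|G(m,\omega)|=-\frac{\rho\,\omega\Delta\sin(\omega m\Delta)}{|G(m,\omega)|^2},$$
which grows linearly in frequency for every $\rho\ne0$. Proposition 4 is a finite-difference statement that no bounded penalty cancels this term. Only oscillation of the amplitude spectrum matters, so the argument extends to more arrivals.

**Theorem 5.** *Let $F[m]=\sum_{j=1}^nc_jS_{mr_j}$, with $n\ge2$, real nonzero $c_j$, and $r_1<\dots<r_n$. Suppose that $g(k)=\sum_jc_je^{-ikr_j}$ satisfies $\inf_{k\in\mathbf R}|g(k)|>0$. Then Theorem 2 holds with (15) replaced by*
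$$|I|\le\frac{C(g,\|A\|)}{\eta^2\Omega},$$
*and Corollaries 1 and 2 hold as well.*

*Proof.* The symbol of $F[m]$ is $g(m\omega)$. Inequality (6) and Proposition 4 carry over with $\inf|g|$ and $\sup|g|$ in place of $1-|\rho|$ and $2$. Only the lower bound for $\sigma$ in Proposition 5 needs a new argument.

Let $s_0=\sum c_j^2$ and $f=|g|^2-s_0$. This trigonometric sum has mean zero. Its mean square $s_1$ is positive, since the frequency $r_n-r_1$ has coefficient $c_1c_n\ne0$. Put $B=\sup|f|$.

Averages of $f$ and $f^2$ over long intervals converge to their means, uniformly in the position of the interval. So there is $L$ such that, on every interval of length at least $L$:

- the average of $|f|\ge f^2/B$ is at least $s_1/(2B)$;
- the average of $f$ has modulus at most $s_1/(4B)$.

The positive and negative parts of $f$ then each have average at least $2\kappa$, where $\kappa=s_1/(16B)$. Hence each of the sets $\{f\ge\kappa\}$ and $\{f\le-\kappa\}$ occupies a fraction at least $\kappa/B$ of the interval. In particular, $s_0>\kappa$.

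In the proof of Proposition 5, take $h=L/\Omega$ and $\gamma=(s_0+\kappa)/(s_0-\kappa)$. Then $\sigma(\omega)\ge(\kappa/B)^2$ for $|\omega|\ge\Omega$. The remaining steps change only in their constants. ∎
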